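# SHARP-ORDER CONVERGENCE RATES FOR HAN'S ALGORITHM WITH AN INEXACT INNER SOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Han's algorithm finds a least squares solution of a system of linear inequalities, such as the constraints of an unbalanced transportation problem, in finitely many steps. Carp, Popa and Serban replaced its pseudoinverse step by a general projection method and proved convergence, without a rate. We show how much of the finite termination property survives. Suppose that the line search is exact and that each direction lies in the row space of the current subsystem and has relative error at most $\eta\le 1/C$. Then $k$ steps multiply the optimality gap by at most $(C\eta)^{(k-K)/\rho}$. Here $\rho$ is the rank of the matrix, $C$ depends only on the matrix, and $K=O(\log\log(1/\eta))$ uniformly in the right hand side and the starting point. For transportation constraints all constants are polynomial in the dimensions. No uniqueness, full rank or strict complementarity is assumed. Asymptotically, $\rho$ can be replaced by a number $p\le\rho$ which measures the rank deficiency of the inequalities violated at the solutions. For every $p\ge6$ we show that, for worst-case errors, the exponent $1/p$ cannot be raised above $1/(p-3)$.*

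**Key words:** *inconsistent linear inequalities, least squares solutions, Han's algorithm, inexact Newton methods, convergence rate, transportation problem*

## 1. Introduction

A transportation plan $(x_{ij})$ between sources with supplies $s_i$ and destinations with demands $d_j$ has to satisfy

$$\sum_i x_{ij}\ge d_j,\qquad \sum_j x_{ij}=s_i,\qquad x_{ij}\ge0. \tag{1.1}$$

No such plan exists if $\sum_i s_i<\sum_j d_j$. One is then led to solve a system $Ax\le b$, with $A\ne0$ a real $m\times n$ matrix, in the least squares sense:

$$\min_x f(x),\qquad f(x)=\tfrac12\|r(x)_+\|^2,\qquad r(x)=Ax-b. \tag{1.2}$$

Here $u_+$ and $u_-=u_+-u$ are the positive and negative parts of $u$, and norms are Euclidean or spectral. We put $I(x)=\{i: r_i(x)\ge0\}$. By $A_I$ and $u_I$ we denote $A$ and $u$ with all rows outside $I$ replaced by zero. The pseudoinverse and the range of a matrix $B$ are $B^+$ and $\mathcal R(B)$. Han (1980) introduced the following method.

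**Algorithm H** *Choose $x^0$. For $k=0,1,\dots$:*

**Step 1.** *Put $I_k=I(x^k)$ and $\bar d^k=-A_{I_k}^+r(x^k)$. Stop if $\bar d^k=0$; otherwise take $d^k=\bar d^k$.*

**Step 2.** *Let $\lambda_k$ be the smallest minimizer of $\lambda\mapsto f(x^k+\lambda d^k)$.*

**Step 3.** *Put $x^{k+1}=x^k+\lambda_kd^k$.*

**Theorem 1** (Han, 1980) *Problem (1.2) has solutions, and $z^*=r(x^*)_+$ is the same for all solutions $x^*$. In exact arithmetic, algorithm **H** reaches a solution in finitely many steps.*

For large problems $\bar d^k$ has to be approximated. Carp et al. (2015) used the Kaczmarz Extended (**KE**) method of Popa (1998). Carp et al. (2016) allowed $J$ iterations of any method from the class **GPC** of Nicola et al. (2011), whose assumptions we recall in section 2. Their main theorem on the resulting algorithm **HGPC** is the following.

**Theorem 2** (Carp et al., 2016, Theorem 3) *If $J$ is sufficiently large, the iterates of **HGPC** satisfy $f'(x^k)\to0$ and $r(x^k)_+\to z^*$.*

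This theorem has no counterpart of finite termination, and it does not say what is gained by increasing $J$.

Several related results are known. Bramley and Winnicka (1996) implemented **H** with QR factorizations. Dax (2009) and Lei (2015) studied exact and inexact fixed matrix iterations for (1.2). Golikov and Kaporin (2019) proved that the gradients tend to zero in a regularized inexact Newton method for piecewise quadratic functions. Error bounds (Hoffman, 1952; Luo and Tseng, 1993) give linear convergence of descent methods, but with a factor that does not tend to zero with the inner error. The classical theory of inexact Newton methods gives such a factor under nonsingularity assumptions (Dembo et al., 1982; Martínez and Qi, 1995). Recent superlinear results for degenerate problems need a Dennis–Moré or strict complementarity condition (Alphonse et al., 2025), or take the Newton step from a corrected point (Ding et al., 2026). Fujishige et al. (2022) obtained iteration bounds independent of the right hand side for a different family of methods, which solve their least squares subproblems exactly.

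In this paper we leave **HGPC** unchanged and make no regularity assumption on $A$ or $b$. In section 2 we prove that a small relative inner error $\eta$ gives an average contraction $(C\eta)^{1/\operatorname{rank}A}$ per step, apart from a number of steps bounded independently of $b$ and $x^0$ (Theorem 3). This strengthens Theorem 2, and for $\eta=0$ our theorem returns finite termination. In section 3 we apply the result to (1.1) and show that the exponent is asymptotically optimal as the rank grows (Theorem 4). We know of no earlier estimates of this kind for Han-type algorithms.

## 2. Algorithm Han with a minimal norm solution approximant of prescribed relative accuracy

Let $I^*=\{i:z_i^*>0\}$, and define

$$\rho=\operatorname{rank}A,\qquad p=\max\{1,\rho-\operatorname{rank}A_{I^*}\},\qquad \chi=\max_I\|AA_I^+\|\ge1.$$

Thus $\|Ad\|\le\chi\|A_Id\|$ for $d\in\mathcal R(A_I^T)$. We measure the error by the gap

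$$g(x)=\|r(x)_+\|^2-\|z^*\|^2=2\big(f(x)-\min f\big).$$

Since $A^Tz^*=f'(x^*)=0$, we have $\langle z^*,r(x)_+\rangle\ge\langle z^*,r(x)\rangle=\|z^*\|^2$. Therefore

$$\|r(x)_+-z^*\|^2\le g(x). \tag{2.1}$$

In particular $\|f'(x)\|\le\|A\|\sqrt{g(x)}$, so the conclusions of Theorem 2 follow from $g(x^k)\to0$.

Let $P_I=A_IA_I^+$. The least squares residual of the equations $A_Ix=b_I$ is $z(I)=r(x)_I-P_Ir(x)$, which does not depend on $x$. We put

$$\tau(I)=\|z(I)-z^*\|,$$

and note that $\tau(I^*)=0$.

**Algorithm H($\eta$)** *Let $0\le\eta<1$. Proceed as in **H**, but in Step 1 accept any $d^k$ with*

$$d^k\in\mathcal R(A_{I_k}^T),\qquad \|A_{I_k}(d^k-\bar d^k)\|\le\eta\,\|A_{I_k}\bar d^k\|. \tag{2.2}$$

The algorithm stops exactly at the solutions of (1.2), and we then continue the sequence as a constant. We write

$$r^k=r(x^k),\quad g_k=g(x^k),\quad e_k=\sqrt{g_k},\quad \delta_k=\|A_{I_k}\bar d^k\|,\quad h_k=\|A_{I_k}d^k\|.$$

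A positive rescaling of $d^k$ does not change $x^{k+1}$. We may therefore assume that $A_{I_k}d^k$ is the orthogonal projection of $A_{I_k}\bar d^k$ onto the line spanned by $A_{I_k}d^k$. This preserves (2.2) and gives

$$(1-\eta^2)\delta_k^2\le h_k^2\le\delta_k^2,\qquad \langle r^k_+,Ad^k\rangle=-h_k^2. \tag{2.3}$$

Golikov and Kaporin (2019) use the same kind of normalization. The function in Step 2 is convex, piecewise quadratic and bounded below, with negative derivative at $0$. Hence $\lambda_k$ exists and is positive.

We begin with an error bound of Hoffman type.

**Lemma 1** *For all $I$ and $x$, the vector $v=r(x)_I$ satisfies*

$$\|v\|^2-\|z^*\|^2\le\chi^2\big(\|P_Iv\|+2\|v_-\|\big)^2, \tag{2.4}$$

$$\tau(I)\le2\chi\|v-z^*\|. \tag{2.5}$$

**Proof.** Let $u$ be the projection of $v$ onto the cone $\{u: u=u_I\ge0,\ A^Tu=0\}$, and let $w=v-u$. Then $w\perp u$ and

$$\|u\|^2=\langle u,r(x)\rangle=\langle u,r(x^*)\rangle\le\langle u,z^*\rangle .$$

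Thus $\|u\|\le\|z^*\|$ and $\|v\|^2-\|z^*\|^2\le\|w\|^2$.

As $w=w_I$ belongs to the polar cone, Farkas' lemma shows that the polyhedron $\{y:A_Iy\ge w\}$ is nonempty. A minimal face of it has the form $\{y:A_Ty=w_T\}$ with $T\subseteq I$. This face contains $y=A_T^+w$, for which $\|A_Iy\|\le\chi\|w\|$. Consequently

$$\begin{aligned}\|w\|^2=\langle w,v_+\rangle-\langle w,v_-\rangle&\le\langle A_Iy,v\rangle+\langle A_Iy-w,v_-\rangle\\&\le\chi\|w\|\big(\|P_Iv\|+2\|v_-\|\big),\end{aligned}$$

which proves (2.4).

For $d=A_I^+v$ we have $\|P_Iv\|^2=\langle v-z^*,Ad\rangle\le\chi\|v-z^*\|\,\|P_Iv\|$. Since $z(I)=v-P_Iv$, (2.5) follows. ∎

**Lemma 2** *For every $k$,*

$$e_k/\chi\le\delta_k\le\chi e_k,\qquad g_{k+1}\le\Big(1-\frac{1-\eta^2}{\chi^4}\Big)g_k. \tag{2.6}$$

**Proof.** Inequality (2.4) with $v=r^k_+$ gives $e_k\le\chi\delta_k$. From $\|(r^k+\lambda Ad^k)_+\|\le\|r_+^k+\lambda Ad^k\|$ and (2.3) we obtain

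$$g(x^k+\lambda d^k)\le g_k-2\lambda h_k^2+\lambda^2\chi^2h_k^2.$$

The choice $\lambda=\chi^{-2}$ yields $g_{k+1}\le g_k-h_k^2/\chi^2$, and hence the last inequality in (2.6). The same computation for $\bar d^k$ yields $0\le g_k-\delta_k^2/\chi^2$. ∎

Near a solution, an exact step either ends the algorithm or enlarges the index set; this idea goes back to Han (1980). An inexact step can also drop indices, so we need a quantitative version. We measure the perturbation at step $k$ by

$$\tau_k=\max\{\tau(I):\tau(I)\le4\chi^3e_k\},\qquad \nu_k=\tau_k+\eta\chi e_k. \tag{2.7}$$

Both sequences are nonincreasing.

**Lemma 3** *Let $\eta\le1/2$, $g_k>0$ and $\alpha_k=\max\{1-\lambda_k,0\}$.*

*(a) We have $g_{k+1}\le\alpha_kg_k+\chi\nu_ke_k+9\chi^2\nu_k^2$.*

*(b) If $\alpha_k>0$, then $r_i^{k+1}\ge\alpha_kr_i^k-\nu_k$ for all $i\in I_k$, and $r_i^{k+1}\ge\alpha_ke_k/(2\chi^2\sqrt m)$ for some $i\notin I_k$.*

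*(c) If $\alpha_k>0$, $i\notin I_k$ and the row $A_i$ lies in $\mathcal R(A_{I_k}^T)$, then $r_i^{k+1}\le4\chi\nu_k$.*

*(d) If $\operatorname{rank}A_{I_k}=\rho$, then $g_{k+1}\le16\chi^4\nu_k^2$.*

**Proof.** We omit the index $k$ from $I,d,\bar d,h,e,\nu,\alpha$. Put $y=x^k+d$ and $v=r(y)_I$.

If $I\subseteq L\subseteq I\cup I(y)$, a componentwise comparison gives $\|r(y)_L-r_+^k\|\le\|Ad\|\le\chi^2e$. By (2.1) and (2.5), $\tau(L)\le4\chi^3e$. Thus

$$\tau(L)\le\tau_k\qquad\text{whenever } I\subseteq L\subseteq I\cup I(y). \tag{2.8}$$

Since $v=z(I)+A_I(d-\bar d)$, it follows that $\|v-z^*\|\le\nu$ and $\|P_Iv\|\le\nu$. In particular $\|v_-\|\le\nu$, and $z_i^*\le\nu$ for $i\notin I$. By (2.4),

$$\|v\|^2-\|z^*\|^2\le9\chi^2\nu^2. \tag{2.9}$$

Also, (2.3) gives $v\perp A_Id$, so that $\|r_+^k\|^2=\|v\|^2+h^2$.

Let $\lambda=1-\alpha$ and $s=r(x^k+\lambda d)=\alpha r^k+\lambda r(y)$, and let $w=(s-s_I)_+$. Then

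$$s_I=v-\alpha A_Id,\qquad \|(s_I)_-\|\le\nu,\qquad s_+=s_I+(s_I)_-+w.$$

Because $\lambda=\min\{\lambda_k,1\}$, the derivative of $f$ along $d$ at $x^k+\lambda d$ satisfies

$$\langle s_+,Ad\rangle=-\alpha h^2+\langle(s_I)_-,Ad\rangle+\langle w,Ad\rangle\le0, \tag{2.10}$$

with equality if $\alpha>0$. A component in $I$ can become negative only by decreasing, so the middle term lies in $[-\nu h,0]$. On the support of $w$ we have $w_i\le\lambda(Ad)_i$. Hence $\|w\|^2\le\lambda\langle w,Ad\rangle\le\lambda\alpha h^2+\nu h$, and

$$\|s_+\|^2\le\|v\|^2+\alpha^2h^2+\lambda\alpha h^2+\nu h=\alpha\|r^k_+\|^2+\lambda\|v\|^2+\nu h.$$

Together with (2.9), $h\le\chi e$ and $g_{k+1}\le g(x^k+\lambda d)$, this proves (a).

If $\alpha>0$, then $r^{k+1}=s$, which gives the first claim of (b). Equality in (2.10) gives $\alpha h^2\le\langle w,Ad\rangle\le\chi h\|w\|$. Since $h\ge e/(2\chi)$, the second claim follows.

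For (c) and (d), let $L$ consist of $I$ and all $i\in I(y)$ with $A_i\in\mathcal R(A_I^T)$. Put $y'=A_L^+b$, so that $r(y')_L=z(L)$. By (2.8),

$$\|A_I(y-y')\|\le\|v-z^*\|+\|z(L)-z^*\|\le2\nu.$$

As $A_L=A_LA_I^+A_I$, we obtain

$$r(y)_L=z(L)+A_L(y-y'),\qquad \|A_L(y-y')\|\le2\chi\nu. \tag{2.11}$$

For $i$ as in (c), either $r_i(y)<0$, or $i\in L$ and $r_i(y)\le z_i^*+\nu+2\chi\nu\le4\chi\nu$. Since $r_i^{k+1}\le\lambda r_i(y)$, (c) follows.

If $\operatorname{rank}A_I=\rho$, then $L\supseteq I(y)$. Now (2.4) and (2.11) give

$$g_{k+1}\le g(y)\le\|r(y)_L\|^2-\|z^*\|^2\le\chi^2(2\chi\nu+2\nu)^2,$$

which proves (d). ∎

The next lemma is the central step. Unless the gap falls sharply, every step produces a new, linearly independent violated inequality, and its violation is too large to be erased by the errors of the following steps. We set

$$C_0=21m^{3/2}\chi^3,\qquad C=2\chi C_0=42m^{3/2}\chi^4.$$

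**Lemma 4** *Let $\eta\le1/2$, $g_k>0$, $\theta=\nu_k/e_k$ and $1\le q\le m$. Suppose that a set $S$ with $\operatorname{rank}A_S\ge\rho-q$ is contained in $I_k,\dots,I_{k+q}$. Then*

$$g_{k+q}\le C_0\theta\,g_k\qquad\text{or}\qquad g_{k+q+1}\le(C_0\theta)^2g_k. \tag{2.12}$$

**Proof.** After shifting indices and scaling $b$ and the iterates, we may assume that $k=0$ and $g_0=1$. Suppose that $g_q>C_0\theta$. Then $\theta<1$, and for $j\le q$ we have $\nu_j\le\theta$ and $0<g_j\le e_j\le1$.

By Lemma 3(a), $g_{j+1}\le\alpha_jg_j+10\chi^2\theta$. Iterating from $j$ to $q$ gives

$$\alpha_j\cdots\alpha_{q-1}\,g_j\ge g_q-10m\chi^2\theta>11m^{3/2}\chi^3\theta\qquad(0\le j<q).$$

In particular $\alpha_0,\dots,\alpha_{q-1}$ are positive. For each $j<q$ take the index $i_j\notin I_j$ supplied by Lemma 3(b). For $j<t\le q$ we claim that

$$r^t_{i_j}\ge\frac{\alpha_j\cdots\alpha_{t-1}\,g_j}{2\chi^2\sqrt m}-(t-j-1)\theta>\Big(\frac{11}2m\chi-m\Big)\theta\ge4\chi\theta.$$

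For $t=j+1$ this follows from the choice of $i_j$. If it holds for some $t<q$, then $i_j\in I_t$, and the first part of Lemma 3(b) gives it for $t+1$.

Thus $I_j\supseteq S\cup\{i_0,\dots,i_{j-1}\}$ for $j\le q$. By Lemma 3(c), $A_{i_j}\notin\mathcal R(A_{I_j}^T)$ for $j<q$. Hence $\operatorname{rank}A_{I_q}\ge\operatorname{rank}A_S+q\ge\rho$. Lemma 3(d) now gives $g_{q+1}\le16\chi^4\theta^2\le(C_0\theta)^2$. ∎

It remains to control $\tau_k$. We call $(N,M)$, with $N,M\ge1$, a *covering pair* for $A$ if, for every $b$, the positive numbers among the $\tau(I)$ lie in at most $N$ intervals of the form $[t/M,t]$. The pair $(2^m,1)$ always has this property. Integer matrices admit a much better pair. The argument is in the spirit of Goemans' lemma on integer combinations of a fixed vector (see Radzik, 1998).

**Lemma 5** *Let $A$ be an integer matrix whose minors have modulus at most $\Delta$, and let $D=2^m\Delta^2$. Then $\chi\le\rho\Delta\|A\|$, and $\big(m,(mD^2)^{m+2}\big)$ is a covering pair. If $b$ is also integer, every positive $\tau(I)$ is at least $D^{-2}$.*

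**Proof.** Let $A_I$ have rank $s\ge1$. Its smallest positive singular value is at least that of any nonsingular $s\times s$ submatrix. By Cramer's rule the latter is at least $1/(s\Delta)$. This gives the bound on $\chi$.

We have $z(I)=-\Pi_Ib$, where $\Pi_Iu=u_I-P_Iu$ is an orthogonal projector. Let $F$ be a column basis of $A_I$ and $D_I=\det(F^TF)$, with $D_I=1$ if $A_I=0$. Then $D_I\Pi_I$ is an integer matrix, and $1\le D_I\le D$ by the Cauchy–Binet formula. The entries of $\Pi_I-\Pi_{I^*}$ lie in $[-1,1]$. So the rows of $D_ID_{I^*}(\Pi_I-\Pi_{I^*})$ belong to

$$Z=\{c\in\mathbb Z^m:\|c\|_\infty\le D^2\}.$$

The row $c$ which maximizes $|\langle c,b\rangle|$ satisfies

$$D^{-2}|\langle c,b\rangle|\le\tau(I)\le\sqrt m\,|\langle c,b\rangle|. \tag{2.13}$$

This proves the last claim.

Choose $c^1,\dots,c^m\in Z$ successively, so that $c^j$ minimizes $|\langle c,b\rangle|$ over the vectors of $Z$ outside the span of $c^1,\dots,c^{j-1}$. The minima satisfy $t_1\le\dots\le t_m$. Given $c\in Z\setminus\{0\}$, let $j$ be least with $c\in\operatorname{span}(c^1,\dots,c^j)$. By Cramer's rule, the coefficients of $c$ in this basis have modulus at most $m!\,D^{2m}$. Therefore

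$$t_j\le|\langle c,b\rangle|\le m\cdot m!\,D^{2m}t_j.$$

By (2.13), the positive $\tau(I)$ lie in at most $m$ intervals, each with endpoint ratio $m^{3/2}m!\,D^{2m+2}\le(mD^2)^{m+2}$. ∎

**Theorem 3** *Let $b$ and $x^0$ be arbitrary, and let $(x^k)$ be generated by **H**($\eta$).*

*(i) For every $\eta<1$, $\;g_k\le\big(1-(1-\eta^2)\chi^{-4}\big)^kg_0$.*

*(ii) Let $0<\eta\le1/C$, and let $(N,M)$ be a covering pair for $A$. Then, for all $k$,*

$$g_k\le(C\eta)^{(k-K)/\rho}\,g_0, \tag{2.14}$$

*where*

$$K=K(\eta)=N\Big[3\chi^4\ln(C^2M)+(\rho+1)\Big(3+\log_2\log_2\frac1\eta\Big)\Big].$$

*If $A$ is integer with minors bounded by $\Delta$, then $C\le\operatorname{poly}(m,n,\Delta)$, and one can take $K\le\operatorname{poly}(m,n,\Delta)+m(\rho+1)\log_2\log_2(1/\eta)$.*

*(iii) Let $0\le\eta\le1/C$. Then $g_{k+p+1}\le C\eta\,g_k$ for all sufficiently large $k$, and*

$$\limsup_{k\to\infty}g_k^{1/k}\le(C\eta)^{1/p}. \tag{2.15}$$

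**Proof.** Part (i) follows from Lemma 2.

(ii) Fix $k$ with $g_k>0$. We split the steps, starting from step $0$, into consecutive blocks by means of Lemma 4 with $S=\emptyset$ and $q=\rho$. A block starting at $j$ has length $\rho$ if the first inequality of (2.12) holds at $j$, and length $\rho+1$ otherwise. In the second case $C_0\nu_j/e_j<1$. So in both cases the start $j'$ of the next block satisfies

$$g_{j'}\le C_0\nu_je_j. \tag{2.16}$$

Call the block *good* if $\tau_j\le\eta\chi e_j$. Then $C_0\nu_j/e_j\le C\eta\le1$. Since $(\rho+1)/\rho\le2$, a good block of length $l$ multiplies the gap by at most $(C\eta)^{l/\rho}$.

Charge every other block to a covering interval containing $\tau_j$. Fix one such interval $[t/M,t]$, and consider the nonincreasing sequence $u_j=e_j/(2C_0t)$. A block charged to this interval satisfies $\eta\chi e_j<\tau_j\le4\chi^3e_j$ and $\nu_j\le2t$. With (2.16), this gives

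$$\frac1{8C_0\chi^3M}\le u_j<\frac1\eta,\qquad u_{j'}\le\sqrt{u_j}.$$

Hence at most $1+\log_2\log_2(1/\eta)$ of these blocks start with $u_j\ge2$.

Among the remaining ones, the starting values of $u$ differ by a factor of at most $16C_0\chi^3M\le C^2M$. By Lemma 2, every step multiplies $u$ by at most $\exp(-3/(8\chi^4))$. So the first and the last of these blocks start at most $3\chi^4\ln(C^2M)$ steps apart. The total length charged to one interval is therefore at most

$$3\chi^4\ln(C^2M)+(\rho+1)\big(2+\log_2\log_2(1/\eta)\big).$$

At most $\rho$ of the first $k$ steps belong to an unfinished block. Thus the completed good blocks contain at least $k-K$ steps, and (2.14) follows. The statement on integer matrices follows from Lemma 5 and $\|A\|\le\sqrt{mn}\,\Delta$.

(iii) We may assume that all $g_k$ are positive. By (i), $e_k\to0$. For large $k$ we then have $\tau_k=0$, because there are finitely many $\tau(I)$, and $I^*\subseteq I_k$ by (2.1). Lemma 4 with $S=I^*$, $q=p$ and $\theta=\eta\chi$ gives

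$$g_{k+p}\le C\eta\,g_k\qquad\text{or}\qquad g_{k+p+1}\le(C\eta)^2g_k.$$

Either inequality implies the first claim. Splitting the tail of the sequence into blocks of length $p$ or $p+1$, as above, gives (2.15). ∎

We now return to **HGPC**. For $B=A_{I_k}$ and $c=-r^k_+$, the method **GPC** computes

$$u^0=0,\qquad u^{j+1}=Qu^j+Rc+v^j,$$

and **HGPC** takes $d^k=u^J$. It is assumed that $Q=\mathrm{Id}-RB$, that $\mathcal R(R)\subseteq\mathcal R(B^T)$ and that $v^j\in\mathcal R(B^T)$. The remaining assumptions are

$$\|QB^+B\|\le\mu,\qquad \|v^j+R(c-BB^+c)\|\le\gamma\mu^j\|B^+c\|, \tag{2.17}$$

with $\mu\in(0,1)$ and $\gamma>0$ independent of $k$.

Carp et al. (2016) write the second bound for one subproblem, with an unspecified constant. Their proof divides this constant by $\|B^+c\|$, so it needs the uniform form (2.17) in order to use one $J$ for all $k$. This form holds for **KE**. There $v^j=-R\Phi^{j+1}c$, where the column sweep $\Phi$ fixes $\mathcal R(B)^\perp$ and is a contraction on $\mathcal R(B)$, and only finitely many matrices $B$ occur.

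**Corollary 1** *Under these assumptions, put $\kappa=\max_I\|A_I\|\|A_I^+\|$ and $\eta_J=\kappa(\mu+\gamma J)\mu^{J-1}$. If $\eta_J<1$, then **HGPC** is an instance of **H**($\eta_J$). If $C\eta_J<1$ and $0<\varepsilon<1$, then $g_k\le\varepsilon g_0$ for all $b$ and $x^0$ as soon as*

$$k\ge K(\eta_J)+\rho\,\frac{\ln(1/\varepsilon)}{\ln(1/(C\eta_J))}.$$

*In this case the asymptotic contraction factor per inner iteration is at most $(C\eta_J)^{1/(pJ)}$, which tends to $\mu^{1/p}$ as $J\to\infty$.*

**Proof.** The errors $w^j=u^j-B^+c$ lie in $\mathcal R(B^T)$ and satisfy $w^{j+1}=Qw^j+v^j+R(c-BB^+c)$. By (2.17) and induction,

$$\|w^J\|\le(\mu^J+\gamma J\mu^{J-1})\|B^+c\|.$$

Since $\|B^+c\|\le\|B^+\|\,\|BB^+c\|$, condition (2.2) holds with $\eta=\eta_J$. Now apply Theorem 3. ∎

**Remark 1** *Part (i) of Theorem 3 is an explicit form of the usual error bound argument, and it already implies Theorem 2. The main content lies in (ii) and (iii). For $\eta=0$, part (iii) is Han's finite termination. Applied to the tails of the sequence, it also shows that $g_{k+p+1}=o(g_k)$ whenever the relative errors in (2.2) tend to zero.*

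## 3. Model problems

We first consider the transportation constraints (1.1), with each equation written as two inequalities. The matrix is obtained from the incidence matrix of a bipartite graph by repeating rows, changing their signs and appending unit rows. It is therefore totally unimodular, so that $\Delta=1$.

**Corollary 2** *For the system (1.1), the estimate (2.14) holds for all supplies, demands and starting points, with*

$$C\le\operatorname{poly}(m),\qquad K\le\operatorname{poly}(m)+m(\rho+1)\log_2\log_2(1/\eta).$$

*If the data are integer and $x^0=0$, the exact algorithm **H** terminates within $\operatorname{poly}(m)+O\big(m\rho\log\log(\|b\|+4)\big)$ steps.*

**Proof.** The first claim is Theorem 3(ii), as $n\le m$.

For the second, let $\varepsilon=\big(4\chi^3D^2(\|b\|+1)\big)^{-2}$ with $D=2^m$, and regard **H** as an instance of **H**($\varepsilon/C$). For $k=\lceil K(\varepsilon/C)\rceil+\rho$ we obtain $g_k\le\varepsilon\|b\|^2$, so $4\chi^3e_k<D^{-2}$. Lemma 5 gives $\tau_k=0$. If $g_k>0$, Lemma 4 with $\eta=0$, $S=\emptyset$ and $q=\rho$ gives $g_{k+\rho+1}=0$. ∎

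The experiments of Carp et al. (2016) use the primal–dual system of the transportation problem. Theorem 3 applies to that system too. The costs, supplies and demands then enter the matrix, so the constants depend on them.

Our second model problem shows that the root in (2.15) cannot be avoided. This contrasts with regular problems, where an inexact Newton step multiplies the gap by $O(\eta^2)$ near the solution.

**Theorem 4** *For every $p\ge6$ there are an inconsistent system with coefficients in $\{0,\pm1\}$, $\rho=p+1$ and $\operatorname{rank}A_{I^*}=1$, and a constant $c>0$, with the following property. For every sufficiently small $\eta>0$, some run of **H**($\eta$) satisfies*

$$g_{k+p-3}=c\,\eta\,g_k>0\qquad\text{for all }k.$$

*Thus the exponent $1/p$ in (2.15) cannot be replaced by any number larger than $1/(p-3)$, even if $C$ may depend arbitrarily on $A$ and $b$.*

**Proof.** Let $\ell=p-3\ge3$. The unknowns are $\xi_1,\dots,\xi_\ell,\zeta_1,\zeta_2,\zeta_3,y$, and we put $\xi_{\ell+1}=0$. The system is

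$$\begin{aligned}&a_i:=\xi_i-\xi_{i+1}-y\le0\qquad(1\le i\le\ell),\\&a_1':=\zeta_1-\zeta_2-y\le0,\qquad a_2':=\zeta_2-\zeta_3-y\le0,\qquad a_3':=\zeta_3-\xi_4-y\le0,\\&y\le-1,\qquad -y\le-1.\end{aligned} \tag{3.1}$$

The $p+1$ forms $a_i,a_i',y$ are linearly independent. The origin solves (1.2), and $I^*$ consists of the last two inequalities. For $|y|\le1$,

$$g=2y^2+\sum_i(a_i)_+^2+\sum_i(a_i')_+^2. \tag{3.2}$$

The orthogonal map $U$ which exchanges $\xi_i$ and $\zeta_i$ for $i=1,2,3$ permutes the inequalities.

Put $H_j=(1^2+\dots+j^2)^{-1}$ and $H=H_\ell$. For small $\omega>0$ and $\beta\in[3/4,5/4]$, let $X^1$ be the point

$$\xi=(1,0,\dots,0),\qquad\zeta=(H\omega,\beta\omega,-\beta\omega),\qquad y=\omega.$$

All $O$-terms below refer to $\omega\to0$ and are uniform in $\beta$.

*The first $\ell-1$ steps are exact.* We claim that they produce points $X^j$, $j\le\ell$, which depend continuously on $\beta$ and satisfy

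$$\begin{aligned}&\xi\ge0,\qquad\xi_1+\dots+\xi_j=1,\qquad\xi_i=0\ \ (i>j),\\&\zeta=(H\omega,\pi_j\beta\omega,-\pi_j\beta\omega),\qquad y=\pi_j\omega,\qquad\pi_j=H_j+O(\omega),\\&a_i=iH_j+O(\omega)\ \ (i\le j).\end{aligned} \tag{3.3}$$

This is true for $j=1$. At a point satisfying (3.3), we have $a_i<0$ for $i>j$, $a_3'<0$, and

$$a_1'=\big(H-(\beta+1)\pi_j\big)\omega<0,\qquad a_2'=(2\beta-1)\pi_j\omega>0.$$

So $I(X^j)$ consists of $a_1,\dots,a_j$, $a_2'$ and $I^*$. The point $X^j+\bar d$ is then the orthogonal projection of $X^j$ onto $\{a_1=\dots=a_j=a_2'=y=0\}$. For $j<\ell$ it has $\xi_1=\dots=\xi_{j+1}=1/(j+1)$ and $\zeta_1=H\omega$, and its other coordinates vanish. For $0\le\lambda\le1$ we get

$$\frac12\frac{d}{d\lambda}g(X^j+\lambda\bar d)=-(1-\lambda)H_j+\frac{\lambda}{(j+1)^2}+O(\omega).$$

The minimizer therefore satisfies

$$1-\lambda=H_{j+1}/H_j+O(\omega),\qquad\lambda=(j+1)^2H_{j+1}+O(\omega).$$

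The term $2y^2$ in (3.2) makes it unique, and hence continuous in $\beta$. Substitution gives (3.3) for $j+1$.

*The last step is inexact.* Put $Y=X^\ell$, $I=I(Y)$, $W=H\omega\,UX^1$ and $d=W-Y$. The only nonzero coordinate of $Y+\bar d$ is $\zeta_1=H\omega$. So $d-\bar d$ has norm $O(\omega^2)$ and is supported on the coordinates $\xi$ and $y$. It lies in $\mathcal R(A_I^T)$, because $a_1,\dots,a_\ell,y$ span all linear forms in these coordinates. Moreover $\|A_I\bar d\|^2=H+O(\omega)$. Thus $d$ satisfies (2.2) with $\eta=c_1\omega^2$, where $c_1>0$ depends only on $p$.

At $W$, the only positive forms among the $a_i,a_i'$ are

$$a_1'(W)=H\omega(1-\omega),\qquad a_2(W)=H(2\beta-1)\omega^2,$$

and $y(W)=H\omega^2$. By (3.3), $a_1'(Y)=-\beta H\omega+O(\omega^2)$, $a_2(Y)=2H+O(\omega)$ and $y(Y)=O(\omega)$. Hence

$$\begin{aligned}\tfrac12\langle g'(W),W-Y\rangle&=H^2(1+\beta)\omega^2-2H^2(2\beta-1)\omega^2+O(\omega^3)\\&=3H^2(1-\beta)\omega^2+O(\omega^3).\end{aligned}$$

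For small $\omega$, the intermediate value theorem gives a $\beta\in[3/4,5/4]$ for which this expression vanishes. Then $W$ is the unique minimizer of $g$ on the line through $Y$ and $W$, and so it is the next iterate.

In $\ell$ steps the algorithm has moved from $X^1$ to $H\omega\,UX^1$. All points involved have $|y|<1$. In this region the steps commute with $U$ and with multiplication by $H\omega$. The cycle can therefore be repeated indefinitely, and $g_{k+\ell}=H^2\omega^2g_k$. It remains to take $\omega=\sqrt{\eta/c_1}$ and $c=H^2/c_1$. ∎

**Remark 2** *These runs are runs of **HGPC**. Take $R=B^+$, $v^{J-1}=d^k-\bar d^k$ and $v^j=0$ for all other $j$. Then (2.17) holds if $\eta=\gamma\mu^{J-1}/\kappa$. Over the class **GPC**, the worst-case factor per inner iteration therefore lies between $\mu^{1/(p-3)}$ and $\mu^{1/p}$ in the limit $J\to\infty$. We do not claim the lower bound for **KE** itself.*

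**Remark 3** *The iterates of **H**($\eta$) need not converge, for any $\eta>0$. Consider the system $\pm x_1\le1$, $\pm x_2\le1$ and the point $(1+a,1+t)$, with $0<a\le1$ and $0<t\le\eta a$. Define $t'>0$ by $t'(2+a+t')=t^2/4$. The step to $(-1-t',1+t/2)$ is a positive multiple of $(-a,-s)$ with $0<s<t$. This direction satisfies (2.2) and is orthogonal to the gradient at the new point. As $t'\le\eta t/2$, the situation repeats after a quarter turn, and the iterates accumulate at all four corners.*

*Convergence is restored if the normalized direction is used with the step $\min\{\lambda_k,1\}$. The proofs of section 2 remain valid for this rule, and the bounds $\|x^{k+1}-x^k\|\le\chi\|A_{I_k}^+\|e_k$ are summable.*

## 4. Conclusions

We replaced the convergence statement for **HGPC** by a global estimate which is uniform in the right hand side and the starting point, and whose contraction factor tends to zero with the inner error. It requires no nondegeneracy assumption, and its constants are polynomial for transportation constraints. For $p\ge6$ and small $\eta$, the worst-case asymptotic factor per outer step lies between constant multiples of $\eta^{1/(p-3)}$ and $\eta^{1/p}$. We have not determined the exact exponent in this range, nor whether the term $\log\log(1/\eta)$ in $K$ is necessary.
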